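# On the Complexity of Exact Peak Age of Information in Coded Multipath Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded multipath communication can be modeled as a $D/M/(K,N)/L$ fork-join queue: periodic blocks are sent over $N$ independent paths with buffers of size $L$, and any $K$ packets decode a block. The known expression for the Peak Age of Information (PAoI) with $L=2$ takes exponential time to evaluate. We show that, under standard complexity assumptions, no efficient exact expression can replace it. We consider heterogeneous paths with erasures, fix $K$ and $L$, and ask for $b$ correct bits at an age of $\ell$ periods in time polynomial in $b$, $\ell$, and the input length. If $L=\infty$, loads are bounded away from 1. The PAoI density can be computed in this sense if $K=1$ or $L=1$, and is #P-hard in every other case. Under the counting Exponential Time Hypothesis, the hard cases cannot be solved in time $2^{\ell^{1-\gamma}}$ times a polynomial for any $\gamma>0$, while $K^\ell$ times a polynomial suffices. For finite $L$, these lower bounds hold even if all rates and erasure probabilities lie in arbitrarily small fixed intervals. They do not exclude fast low-precision estimates.

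## I. Introduction

A sender with several independent paths can protect its updates by encoding each block into $N$ packets, any $K$ of which are sufficient. The guarantees of such a system are usually stated through the distribution of the latency or of the Age of Information (AoI) [2]. Exact expressions are valuable because the relevant events are rare.

Chiariotti, Soret, and Popovski [1] studied these distributions for periodic traffic and exponential paths. They found that a short buffer can give a better PAoI than full preemption ($L=1$), but that it is much harder to analyze. Their latency density costs $O(L^NL!N^{K+2})$ operations. Their PAoI density for $L=2$, derived for $N<2K$, costs $O(\ell N^{K+1}2^{\ell+2N})$ at an age of $\ell$ periods. The paths are independent and each has very few states, so one might expect a better derivation to remove these exponential factors.

In this work, we determine how far such an improvement can go. Throughout, "computing" means computing a requested number of bits, paths may have different rates and erasure probabilities, and infinite queues have loads bounded away from 1. Our contributions are the following:

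- We prove that, for every fixed $K\ge2$ and $2\le L\le\infty$, computing the PAoI density is #P-hard. For $K=1$ or $L=1$ it takes polynomial time, as does the latency distribution for every $K$ and $L$.
- Under the counting Exponential Time Hypothesis (#ETH), we exclude running time $2^{\ell^{1-\gamma}}\mathrm{poly}$ in all the hard cases. A simple algorithm takes time $K^\ell\,\mathrm{poly}$, so the power of $\ell$ in the exponent is optimal.
- For finite $L$, the lower bounds hold with all paths in any fixed rectangle of rates and erasure probabilities, however small. For $L=\infty$, the PAoI bound uses $K$ paths outside it.
- For finite $L\ge2$, hardness persists in the regime $N<2K$ of [1], with $K$ part of the input and unrestricted paths. For $K=2$, it also holds for the probability of a burst of lost blocks, which does not involve the decoding order.

Sec. II discusses related work, and Sec. III defines the model. Sec. IV gives the algorithms, which are elementary and serve to show that the lower bounds are sharp. Sec. V constructs the reduction, Sec. VI derives the lower bounds, and Sec. VII concludes.

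## II. Related Work

The closest work is [1], which extends a two-path analysis [3]. Its complexity bounds are operation counts for particular formulas. The average age of coded distributed computation was studied in [4].

For uncoded updates over independent servers, the AoI tail is the product of the individual tails [5]. Other exact analyses of parallel servers use Markov chains, whose states may record the ordering of the servers [6], or absorbing chains [7]. The relation between AoI and PAoI that we use is the level-crossing argument of [8]. A large state space does not by itself imply hardness, and we are not aware of a published computational lower bound for the age distribution of a fork-join queue.

Hardness is known for the control of queuing networks [9], for stationary distributions of constrained random walks [10], for the overflow probability of weighted Bernoulli sources [11], and for stochastic scheduling [12]. In these problems, the instance can be written into a network, a transition rule, or a list of job sizes. Our model has none of these: its queues never interact, all packets count equally, and each path has just two parameters.

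We reduce from the permanent by interpolation [13], [14]. We also use cancellation in symmetric polynomials, in the spirit of [15], the permutation routing of Beneš networks [16], and Behrend's use of squared norms to make sums unique [17].

## III. System Model

Vectors and matrices are bold. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_1$ for the first unit vector, and $\mathbb 1_A$ for the indicator of $A$. The density and distribution function of $X$ are $p_X$ and $P_X$.

We use the model of [1], with the block period as the unit of time. Block $n\in\mathbb Z$ is generated at time $n$ and sends one packet to each of $N\ge K$ independent paths. Path $j$ serves packets in order, at exponential rate $\mu_j$, and holds at most $L$ of them. An arrival that finds it full drops the oldest packet. A served packet is received with probability $\nu_j=1-\varepsilon_j>0$, independently of everything else. A block is decoded when its $K$-th packet is received. The system is stationary, and if $L=\infty$ we require $\mu_j\ge\mu_0$ for a fixed $\mu_0>1$. Let $\mu_\Sigma=\sum_j\mu_j$.

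The latency $D$ is infinite for a lost block, and $p_s=\Pr(D<\infty)$. The AoI $\theta(t)$ is the time since the generation of the freshest decoded block. As in [1], the PAoI $\Delta$ is the value of $\theta$ just before a block is decoded, conditioned on that block being decoded. We also define

$$Z_\ell=\Pr(\theta(0)>\ell)=\Pr(\text{blocks }-1,\dots,-\ell\text{ are all undecoded at time }0).\tag{1}$$

We make no assumption on the decoding order. The PAoI formulas of [1] for $L>1$ assume in-order decoding, which $N<2K$ does not guarantee when there are erasures. For example, let $(K,N)=(2,3)$. Block 0 may be erased on path 1, received on path 2, and delayed on path 3, while block 1 is decoded from paths 1 and 2. The closed form in [1] for $L=\infty$ therefore does not conflict with our lower bound.

An instance consists of rational parameters $(\mu_j,\nu_j)$, an argument, and a precision $b$. The argument is an integer $\ell$ or a rational $x$, in which case $\ell=\lceil x\rceil$. Densities are evaluated at non-integer $x$. The output must have additive error at most $2^{-b}$. We write $\mathrm{poly}$ for a polynomial in $b$, $\ell$, and the input length.

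We call a problem **hard** if both of the following hold:

- It is #P-hard under polynomial-time Turing reductions.
- Under #ETH, it has no algorithm running in time $2^{\ell^{1-\gamma}}\mathrm{poly}$ or $2^{N^{1/3-\gamma}}\mathrm{poly}$, for any $\gamma>0$.

Here #ETH states that, for some $c>0$, no deterministic algorithm counts the solutions of $n$-variable 3-CNF formulas in time $e^{cn}$. We use two facts about the permanent of an $n\times n$ matrix with entries in $\{0,\dots,n\}$, of which $m\ge n$ are nonzero. It is #P-hard [13], and under #ETH it cannot be computed in time $2^{o(m)}$ [14, Thm. 1.3(i) and its proof].

## IV. Analysis: Algorithms for the $D/M/(K,N)/L$ System

### A. Queue State for a Single Path

Consider a path of rate $\mu$. Let $S_n$ be its number of packets just before time $n$, and $S(\omega)$ its number at time $\omega\in(0,1)$. With independent Poisson variables $X_n$ of mean $\mu$,

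$$S_{n+1}=\max\{\min(S_n+1,L)-X_n,\,0\}.\tag{2}$$

The law of $S(\omega)$ follows from that of $S_0$ in the same way, with mean $\mu\omega$. The queue always holds the most recent packets, and a packet is dropped exactly when it has spent $L$ periods there.

Let $L$ be finite and set $\lambda=\mu e^{-\mu}$. For $1\le k\le L$, we have $S_{n+1}\ge k$ exactly when $X_n\le L-k$ and $S_n\ge k+X_n-1$. Hence, if we write $\Pr(S_n\ge k)=\mu^{-k}\chi_k$, one step of (2) acts as

$$\boldsymbol\chi\mapsto\lambda(\mathbf e_1+\mathbf B\boldsymbol\chi),\qquad B_{kn}=\begin{cases}1/(n-k+1)!,&\max(k-1,1)\le n\le L-1;\\0,&\text{otherwise.}\end{cases}\tag{3}$$

The $L\times L$ matrix $\mathbf B$ does not depend on $\mu$, and its last column is zero. The matrix $\lambda\mathbf B$ is diagonally similar to a nonnegative matrix with row sums below 1. Thus $q(\lambda)=\det(\mathbf I-\lambda\mathbf B)$ has no zero on $[0,1/e]$, and in steady state

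$$\Pr(S_n\ge k)=\mu^{-k}\phi_k(\lambda),\qquad\boldsymbol\phi=\lambda(\mathbf I-\lambda\mathbf B)^{-1}\mathbf e_1.\tag{4}$$

Since $\mathbf B$ has ones on its subdiagonal and zeros below it, $\phi_k=\lambda^k(1+O(\lambda))$.

For $L=\infty$, the classical $D/M/1$ solution [18] gives $\Pr(S_n\ge k)=\sigma^k$ and $\Pr(S(\omega)>k)=\sigma^{k+\omega}$, where $\sigma\in(0,1)$ solves $\sigma=e^{-\mu(1-\sigma)}$. From $\mu=\ln(1/\sigma)/(1-\sigma)$, we see that $\sigma$ has a strictly negative derivative in $\mu$ and that $\sigma\le1/\mu$.

### B. Computing the Latency and PAoI Distributions

**Proposition 1.** *Fix $L$, and let $K$ be part of the input.*

*(a) The latency distribution $P_D(x)$, its density, and $p_s$ can be computed in polynomial time.*

*(b) Both $p_\Delta(x)$ and $Z_\ell$ can be computed in time $K^\ell\,\mathrm{poly}$ and, for finite $L$, in time $(L+1)^N\mathrm{poly}$. In particular, they take polynomial time if $K=1$. They also do so if $L=1$.*

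*Proof.* For an integer $0\le n<L$, a packet on path $j$ is received within time $n+\omega$ with probability $P_j=\nu_j\Pr(S_j(\omega)\le n)$. Nothing is received after time $L$. The probability of not yet having decoded is the sum of the coefficients of $y^0,\dots,y^{K-1}$ in $\prod_j(1-P_j+P_jy)$. This sum and its derivative take $O(NK)$ operations, which proves (a).

For (b), let $I(\omega)$ be the decoding intensity at time $\omega$. It is the sum of $\mu_j\nu_j$ over the paths currently serving a block that has exactly $K-1$ received packets. Counting the decodings in one period gives

$$p_s\,p_\Delta(n+\omega)=\mathbb E\big[I(\omega)\,\mathbb 1\{\theta(\omega)=n+\omega\}\big].\tag{5}$$

Expand $I(\omega)$ over the path $j$ and the block $-i$ that it serves. Each term is $\mu_j\nu_j$ times the probability of the following event:

- $S_j(\omega)=i+1$, and block $-i$ has $K-1$ packets;
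- blocks $0,\dots,-(n-1)$ have fewer than $K$ packets;
- block $-n$ has at least $K$ packets.

For $L=\infty$, the terms decay geometrically in $i$, so polynomially many suffice. We handle the last condition by complementation.

Give each of these at most $n+2$ blocks a variable that counts its packets, and discard monomials with an exponent of $K$ or more. The resulting ring has dimension at most $K^{n+2}$. We multiply in the generating function of one path at a time. For finite $L$, this is a forward recursion along (2), with one affine factor per block. For $L=\infty$, it is a sum over the at most $n+3$ relevant ranges of $S_j(\omega)$, with the value $i+1$ singled out on the serving path. The total cost is $K^\ell\,\mathrm{poly}$.

Alternatively, for finite $L$, condition on all queue lengths. The packet counts of different blocks are then independent, and the law of each depends on the joint state at a single instant. A forward recursion over the $(L+1)^N$ joint states, updating one path at a time, gives the second bound. Both methods also apply to (1).

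For $L=1$, blocks are independent. Thus $Z_\ell=(1-p_s)^\ell$ and $p_\Delta(n+\omega)=(1-p_s)^{n-1}p_D(\omega)$ for $n\ge1$, as in [1]. Finally, a packet is dropped with probability at most $e^{-\mu_j}$, so $p_s\ge2^{-\mathrm{poly}}$ and polynomial working precision suffices throughout. ∎

## V. Analysis: Embedding a Permanent in the $D/M/(K,N)/L$ System

From now on, fix $K\ge2$, $2\le L\le\infty$, and a rectangle $\mathcal B=[\mu_-,\mu_+]\times[\nu_-,\nu_+]$. Its corners are rational, with $0<\mu_-<\mu_+$ and $0<\nu_-<\nu_+\le1$. If $L=\infty$, we take $\mu_-\ge\mu_0$.

The blocks in (1) will be the vertices of a graph, and the covariances between blocks will be its edge weights. We first compute these covariances for one path. We then combine paths so that any linear combination of covariances can be obtained and all higher cumulants cancel.

### A. Covariances for a Single Path

For $1\le i\le\ell$, let $U_i$ indicate that the packet of block $-i$ has not been served by time 0. Introduce variables $y_i$, let $s_i=y_i-1$, and define

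$$F(\mu;\mathbf s)=\mathbb E\prod_{i=1}^\ell\big(1+(1-U_i)s_i\big).$$

The generating function of the packets received on path $j$ is $F(\mu_j;\nu_j\mathbf s)$. Let $\Lambda$ be the linear map that sums the coefficients of those monomials in $\mathbf y$ whose exponents are all at most $K-1$. Then

$$Z_\ell=\Lambda\prod_{j=1}^NF(\mu_j;\nu_j\mathbf s).\tag{6}$$

As a formal power series in $\nu$,

$$\log F(\mu;\nu\mathbf s)=\nu\,\mathbf m\cdot\mathbf s+\tfrac12\nu^2\,\mathbf s^{\mathsf T}\mathbf C\mathbf s+O(\nu^3),\tag{7}$$

where $m_i=1-\mathbb EU_i$, $C_{ii}=-m_i^2$, and $C_{ik}=\mathrm{Cov}(U_i,U_k)$ for $i\ne k$.

**Finite $L$.** Write $\bar\imath=\min(i,L)$. We have $U_i=\mathbb 1\{S_{\bar\imath-i}\ge\bar\imath\}$, so (4) gives

$$m_i=1-\mu^{-\bar\imath}\phi_{\bar\imath},\qquad C_{ik}=\mu^{-k}\phi_k-\mu^{-i-k}\phi_i\phi_k\quad(i<k\le L).\tag{8}$$

Now let $i<k$ and $k>L$. Conditioning on $U_k=1$ starts (3) from $\mathbf u=(\mu,\mu^2,\dots,\mu^L)$. Running it for $d=k-\max(i,L)\ge1$ steps yields

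$$C_{ik}=\mu^{-L-\bar\imath}\,\phi_L\,\lambda^d\,[\mathbf B^d(\mathbf u-\boldsymbol\phi)]_{\bar\imath}.\tag{9}$$

The functions $\mu$ and $\lambda$ are algebraically independent. We may therefore regard (8) and (9) as Laurent polynomials in $\mu$ whose coefficients are rational functions of $\lambda$. Because the last column of $\mathbf B$ is zero, the highest term of (9) is

$$\mu^{-\bar\imath-1}\,\phi_L\,\lambda^d\,(\mathbf B^d)_{\bar\imath,L-1}.\tag{10}$$

We have $(\mathbf B^d)_{\bar\imath,L-1}\ge B_{\bar\imath,L-1}B_{L-1,L-1}^{d-1}>0$. The coefficient in (10) thus vanishes to order exactly $L+d$ at $\lambda=0$.

For some $T=O(\ell)$, all entries of $\mathbf m$ and $\mathbf C$ lie in the space $\mathcal F$ with basis

$$\mu^{-2L}q(\lambda)^{-2}\mu^re^{-n\mu},\qquad0\le r,n<T.$$

Their coordinates are rational and computable in polynomial time.

**Infinite $L$.** Here $U_i=\mathbb 1\{S_0\ge i\}$, so

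$$m_i=1-\sigma^i,\qquad C_{ik}=\sigma^{\max(i,k)}-\sigma^{i+k}\quad(i\ne k).\tag{11}$$

We let $\mathcal F$ be the space with basis $1,\sigma,\dots,\sigma^{2\ell}$.

In both cases, a vector $\mathbf h$ is *attainable* if $\mathbf h=\Phi(\mathbf m)$ for a complex linear functional $\Phi$ on $\mathcal F$, applied entrywise. A matrix $\mathbf J$ is attainable if $\mathbf J=\Phi'(\mathbf C)$ for some such functional $\Phi'$. Attainable vectors and attainable matrices each form a linear space.

### B. Canceling the Higher Cumulants

Define the polynomial

$$G(\mathbf f,\mathbf J)=\Lambda\exp\big(\mathbf f\cdot\mathbf y+\tfrac12\mathbf y^{\mathsf T}\mathbf J\mathbf y\big).$$

We call a number *moderate* if its modulus is at most $2^{\mathrm{poly}}$.

**Lemma 1.** *Let $\mathbf h=\Phi(\mathbf m)$ and $\mathbf J=\Phi'(\mathbf C)$, where the values of $\Phi$ and $\Phi'$ on the basis of $\mathcal F$ are moderate and computable in polynomial time. Then $G(\mathbf h-\mathbf J\mathbf 1,\mathbf J)$ can be computed in polynomial time with an oracle for $Z_\ell$. Every query has $N=O(\ell^3)$ paths, all in $\mathcal B$.*

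*Proof.* **Step 1: choosing the rates.** Let $\delta=(\mu_+-\mu_-)/\dim\mathcal F$, and take the rates $\mu^{(g)}=\mu_-+g\delta$ for $0\le g<\dim\mathcal F$. We claim that the matrix of values of the basis at these rates has a moderate inverse. Its entries are moderate, so it suffices to bound its determinant from below by $2^{-\mathrm{poly}}$.

For $L=\infty$, it is a Vandermonde matrix with nodes spaced by $\Omega(1/\ell)$, and the bound follows. For finite $L$, we rescale the rows and apply triangular column operations, which changes the determinant by a factor $2^{\pm\mathrm{poly}}$. This gives the confluent Vandermonde matrix with entries $g^rw_n^g$, where $w_n=e^{-n\delta}$. Its determinant has modulus

$$\prod_{n<T}\prod_{r<T}r!\,w_n^r\ \prod_{n<n'<T}|w_n-w_{n'}|^{T^2}\ \ge\ 2^{-\mathrm{poly}}.$$

We can therefore compute moderate numbers $\alpha_g,\beta_g$ such that

$$\mathbf h=\sum_g\alpha_g\mathbf m(\mu^{(g)}),\qquad\mathbf J=\sum_g\beta_g\mathbf C(\mu^{(g)}).$$

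**Step 2: choosing complex reception probabilities.** Let $R=2(K-1)\ell$. We use $R$ paths of each rate, so $N=R\dim\mathcal F=O(\ell^3)$. For rate $\mu^{(g)}$, choose $\nu^*_{g,1},\dots,\nu^*_{g,R}\in\mathbb C$ with

$$\prod_{j=1}^R(1+\nu^*_{g,j}z)\equiv\exp\big(\alpha_gz-\tfrac12\beta_gz^2\big)\pmod{z^{R+1}}.$$

Up to sign, these numbers are the roots of a monic polynomial with moderate coefficients. They are thus moderate and computable in polynomial time [19]. Taking logarithms shows that their first two power sums are $\alpha_g$ and $\beta_g$, and that their power sums of orders $3,\dots,R$ vanish. By (7),

$$\prod_{g,j}F(\mu^{(g)};z\nu^*_{g,j}\mathbf s)\equiv\exp\big(z\,\mathbf h\cdot\mathbf s+\tfrac12z^2\mathbf s^{\mathsf T}\mathbf J\mathbf s\big)\pmod{z^{R+1}}.$$

For these rates, (6) defines a polynomial $Z_\ell(\boldsymbol\nu)$ of degree at most $N\ell$. Substituting $\mathbf s=\mathbf y-\mathbf 1$ and applying $\Lambda$ gives

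$$e^{z\,\mathbf h\cdot\mathbf 1-\frac12z^2\mathbf 1^{\mathsf T}\mathbf J\mathbf 1}\,Z_\ell(z\boldsymbol\nu^*)\equiv G(z\mathbf h-z^2\mathbf J\mathbf 1,\ z^2\mathbf J)\pmod{z^{R+1}}.\tag{12}$$

In the exponent defining the right side, each term has degree in $z$ at most twice its degree in $\mathbf y$. The map $\Lambda$ retains only monomials of degree at most $(K-1)\ell$ in $\mathbf y$. Hence the right side is a polynomial of degree at most $R$ in $z$. The congruence (12) determines it completely, and we evaluate it at $z=1$.

**Step 3: returning to valid queues.** Consider the polynomial

$$Q(a_0,a_1,a_2)=Z_\ell(a_0\mathbf 1+a_1\operatorname{Re}\boldsymbol\nu^*+a_2\operatorname{Im}\boldsymbol\nu^*).$$

Take a rational grid of $(N\ell+1)^3$ points, with $a_0$ in the middle third of $[\nu_-,\nu_+]$ and with $a_1,a_2$ of size $2^{-\mathrm{poly}}$. At every grid point, all paths lie in $\mathcal B$, so the oracle applies. Interpolation yields $Q$, and $Z_\ell(z\boldsymbol\nu^*)=Q(0,z,\sqrt{-1}\,z)$.

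It remains to check the precision. The coefficients of $Z_\ell(\boldsymbol\nu)$ have total modulus at most $2^{O(N\ell)}$. Rounding $\boldsymbol\nu^*$ to rational coordinates therefore changes the coefficients in (12) by a moderate multiple of the rounding error. Interpolation on a grid of spacing $2^{-\mathrm{poly}}$ also amplifies errors by a moderate factor. Polynomially many bits suffice at every step. ∎

### C. Placing a Graph on the Time Axis

We will control the covariances only through the difference or the sum of two block indices. We therefore need a graph in which each edge is identified by the sum of its endpoint labels. For the #ETH bound, the range of the labels must be almost linear.

**Lemma 2.** *Fix an integer $\kappa\ge2$. From an $n\times n$ integer matrix $\mathbf W$ with $m\ge n$ nonzero entries, one can construct in polynomial time a weighted bipartite graph $\Gamma$ with equal sides $V_0,V_1$, and labels $\psi:V_0\cup V_1\to\{0,\dots,H-1\}$, such that:*

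1. *the total weight of the perfect matchings of $\Gamma$ is $\operatorname{per}\mathbf W$;*
2. *$H=O(m^{1+6/\kappa})$, and $\psi$ is injective on each side;*
3. *for each edge $uv$, no other pair in $V_0\times V_1$ has label sum $\psi(u)+\psi(v)$.*

*Proof.* Start from the bipartite graph of $\mathbf W$. Replace any vertex of degree above 3 by a path of two unit-weight edges, giving two of its edges to one end and the rest to the other. This preserves the total matching weight. Repeating it leaves $O(m)$ vertices of degree at most 3.

Add disjoint unit-weight edges until each side has $g^\kappa=O(m)$ vertices, and identify each side with $\{0,\dots,g-1\}^\kappa$. By König's edge-coloring theorem, the edges split into three matchings. Adding edges of weight zero extends them to permutations $\pi_1,\pi_2,\pi_3$.

Every permutation $\pi$ of this set is a composition of $2\kappa-1$ permutations, the $r$-th of which changes only coordinate $k_r$, where $(k_r)=(1,2,\dots,\kappa,\dots,2,1)$ [16]. To see this, join the last $\kappa-1$ coordinates of each point $\mathbf w$ to those of $\pi(\mathbf w)$. The result is a $g$-regular bipartite multigraph, whose edges can be colored with $g$ colors. Change the first coordinate to the color, recurse within each color, and finally correct the first coordinate.

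Subdivide each edge of $\pi_c$ into a path of $2\kappa-1$ edges following this factorization. The first edge keeps the weight, and the others have weight 1. Since the length is odd, the total matching weight is again preserved. This graph is $\Gamma$.

A vertex of $\Gamma$ is specified by a layer $r\in\{0,\dots,2\kappa-1\}$, a position $\mathbf w$, and an index $c$, which we set to 0 in the two outer layers. Even layers form $V_0$, and odd layers form $V_1$. The *tag* of a vertex is $(c,r,w_{k_r},w_{k_{r+1}})$, with undefined entries set to 0. There are $T_0=O(g^2)$ possible tags, which we number from 0.

The label of a vertex is the mixed-radix number with digits

$$(w_1,\dots,w_\kappa,\ \|\mathbf w\|^2,\ \mathrm{tag},\ 0)\ \text{ on }V_0,\qquad(w_1,\dots,w_\kappa,\ \|\mathbf w\|^2,\ 0,\ \mathrm{tag})\ \text{ on }V_1,$$

and radices $2g,\dots,2g,\,2\kappa g^2,\,T_0,\,T_0$. Thus $H=O(g^{\kappa+6})$, and the label determines the vertex on each side.

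Adding labels from opposite sides produces no carries. Their sum therefore determines both tags, the vector $\mathbf w+\mathbf w'$, and $\|\mathbf w\|^2+\|\mathbf w'\|^2$. Hence it also determines $\|\mathbf w-\mathbf w'\|^2$. The endpoints of an edge agree outside one coordinate $k$, and both tags record that coordinate. Any pair with the same label sum has the same $k$-th coordinates and the same distance, so it also agrees outside coordinate $k$. The vector $\mathbf w+\mathbf w'$ then fixes the remaining coordinates, and the pair is the edge itself. ∎

**Lemma 3.** *The vertices of $\Gamma$ can be identified with a set $A\subseteq\{2,\dots,\ell\}$, where $\ell=O(H)$, so that there are attainable $\mathbf h^0,\mathbf J^0,\mathbf J^1$ with the following properties:*

1. *The vector $\mathbf e_1$ is attainable.*
2. *The matrix $\mathbf J^0$ vanishes outside its first row and column, and $(\mathbf h^0-\mathbf J^0\mathbf 1)_i=\mathbb 1_A(i)$ for $i\ge2$.*
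3. *For distinct $i,k\in A$, the entry $J^1_{ik}$ is the weight of the edge $ik$, or 0 if there is no such edge.*

*The functionals can be chosen rational and computed in polynomial time.*

*Proof.* The requirements are rational linear equations of polynomial size in the coordinates of the functionals. It is therefore enough to prove existence.

**Finite $L$.** Let $\ell=L+3H$. Place $u\in V_0$ at $L+H-\psi(u)$, and $v\in V_1$ at $L+2H+\psi(v)$. Each functional below first extracts the coefficient of a power of $\mu$, and then applies a linear functional to the resulting function of $\lambda$. We use the fact that functions with distinct orders of vanishing at $\lambda=0$ are linearly independent.

By (8), the coefficient of $\mu^{-1}$ in $\mathbf m$ is $-\phi_1\mathbf e_1$. This proves the first property.

Next, take the coefficient of $\mu^{-2}$ in $\mathbf C$. By (10), its entry $(1,k)$ has order exactly $k\ge3$ for $k>L$. By (8), (10), and $C_{ii}=-m_i^2$, every other entry on or above the diagonal, except $(1,1)$, is a constant multiple of $\phi_2$, which has order 2. We can thus send $\phi_2$ to 0 and entry $(1,k)$ to $-\mathbb 1_A(k)$ for each $k>L$. This defines $\mathbf J^0$, and the second property holds with $\mathbf h^0=\mathbf 0$.

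Finally, for $L<i<k$, the entry $C_{ik}$ depends only on $d=k-i$. By (10), its coefficient of $\mu^{-L-1}$ has order $L+d$. We can therefore prescribe its value separately for each $d$. Assign the weight of each edge $uv$ to $d=H+\psi(u)+\psi(v)$, and 0 to all other distances. Distances within one side are below $H$, so Lemma 2 gives the third property.

**Infinite $L$.** Let $\ell=5H$. Place $u\in V_0$ at $2H+\psi(u)$, and $v\in V_1$ at $4H+\psi(v)$. By (11), every vector is attainable, so we take $\mathbf h^0=\mathbb 1_A$ and $\mathbf J^0=\mathbf 0$.

Index sums across the two sides lie in $[6H,8H)$. This interval contains no sum within one side and no single index. For each edge $uv$, send $\sigma^{6H+\psi(u)+\psi(v)}$ to minus its weight, and send all other powers to 0. By (11) and Lemma 2, this defines the required $\mathbf J^1$. ∎

## VI. Lower Bound Results

**Theorem 1.** *Fix $K\ge2$, $2\le L\le\infty$, and $\mathcal B$ as in Sec. V. Computing each of the following is hard in the sense of Sec. III:*

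*(a) the AoI tail $Z_\ell$, with all paths in $\mathcal B$;*

*(b) for finite $L$, either $p_\Delta(x)$ or $P_\Delta(x)$, with all paths in $\mathcal B$;*

*(c) for $L=\infty$, the density $p_\Delta(x)$, with all but $K$ paths in $\mathcal B$;*

*(d) for finite $L$ and $K=2$, the probability that $\ell$ given consecutive blocks are all lost, with all paths in $\mathcal B$.*

We prove the four parts in turn.

### A. The AoI Tail

Let $E_r(z)=\sum_{k=0}^rz^k/k!$, and fix a complex root $\zeta$ of $E_{K-1}$. Such a root exists because $K\ge2$. It is nonzero, so

$$E_{K-2}(\zeta)=-\zeta^{K-1}/(K-1)!\ne0.$$

Apply Lemmas 2 and 3 to a matrix $\mathbf W$, write $|A|=2r$, and set

$$\mathbf h=\xi\mathbf e_1+\zeta\mathbf h^0,\qquad\mathbf J=\zeta\mathbf J^0+\eta\mathbf J^1.$$

Then $G(\mathbf h-\mathbf J\mathbf 1,\mathbf J)$ is a polynomial in $(\xi,\eta)$ of degree at most $(K-1)\ell$. Using Lemma 1 and interpolation, we compute its coefficient of $\xi^{K-1}\eta^r$.

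The variable $\xi$ enters the exponent only through $\xi y_1$. Extracting $\xi^{K-1}$ uses up the whole allowed power of $y_1$. It therefore contributes $1/(K-1)!$ and sets $y_1=0$ everywhere else. By Lemma 3, the desired coefficient is

$$\frac1{(K-1)!}\,\Lambda\Big[e^{\zeta\sum_{i\in A}y_i}\,\frac{P(\mathbf y)^r}{r!}\Big],\qquad P(\mathbf y)=\frac12\sum_{i,k\ge2}J^1_{ik}y_iy_k-\sum_{i\ge2}(\mathbf J^1\mathbf 1)_iy_i.$$

Consider a monomial of $P^r$. If it omits some $y_i$ with $i\in A$, its contribution contains the factor $E_{K-1}(\zeta)=0$. Since $P^r$ has degree at most $2r=|A|$, the only surviving monomial is $\prod_{i\in A}y_i$. Its coefficient in $P^r/r!$ is the total weight of the perfect matchings of $\Gamma$, and each of its variables contributes $E_{K-2}(\zeta)$. We have thus computed

$$\frac{E_{K-2}(\zeta)^{2r}}{(K-1)!}\,\operatorname{per}\mathbf W.$$

Dividing by the known factor and rounding gives the integer $\operatorname{per}\mathbf W$. This proves #P-hardness.

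The queries have $\ell=O(m^{1+6/\kappa})$ and $N=O(\ell^3)$. For $\kappa>6/\gamma$, either of the running times excluded in Sec. III would compute the permanent in time $2^{o(m)}$. This proves (a). The reductions below change $\ell$ and $N$ by at most constant factors, so they inherit the #ETH bounds.

### B. The PAoI with Finite Queues

Let $n\ge L$ be an integer. Every decoded block has latency below $L$, so every decoding leaves the age below $n$. Decodings with $\Delta>n$ therefore correspond one-to-one to upcrossings of level $n$ by $\theta$. These upcrossings occur only at integer times, which gives

$$p_s\,(1-P_\Delta(n))=\Pr(\theta(0)=n)=Z_{n-1}-Z_n.\tag{13}$$

By Proposition 1, $p_s$ and $Z_{L-1}$ take polynomial time. Summing (13) over $L\le n\le\ell$ reduces $Z_\ell$ to $P_\Delta$.

We next reduce $P_\Delta(n)$ to $p_\Delta$. Within one period, the queue lengths and packet counts form a Markov process with total jump rate at most $\mu_\Sigma$. The right side of (5) is the expectation of a function of this process bounded by $\mu_\Sigma$. Its $k$-th derivative in $\omega$ is therefore bounded by $\mu_\Sigma(2\mu_\Sigma)^k$.

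Interpolating at $k$ equally spaced interior points then has error at most $\mu_\Sigma(2\mu_\Sigma)^k/k!$. This is below $2^{-b}$ for some $k=O(\mu_\Sigma+b)$, which is polynomial since $\mu_\Sigma\le N\mu_+$. Oracle errors are amplified only by a moderate factor. Integrating the interpolants over each period yields $P_\Delta(n)$, proving (b). ∎

### C. The PAoI with Infinite Queues

Latencies are now unbounded, so (13) is not available. We instead add $K$ paths that sample the age just after each generation instant. They have a large rate $M$ and a small reception probability $\eta$. Primes refer to the enlarged system, while $\mu_\Sigma$ refers to the original paths.

Let $\mathcal E$ be the following event for the added packets of block 0: exactly $K-1$ have service time below $1/M$ and are not erased, and the other has service time above $1/M$. It is independent of $\theta'(0)$, and

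$$\Pr(\mathcal E)=c\,\eta^{K-1},\qquad c=Ke^{-1}(1-e^{-1})^{K-1}.$$

Let $\mathcal G$ be the event that the added paths are empty just before time 0, and that no original path completes a service in $(0,1/M]$. Since $\sigma\le1/M$ on the added paths, $\Pr(\mathcal G^c)\le(K+\mu_\Sigma)/M$.

On $\mathcal G$, the added paths contribute exactly $M\eta\,\mathbb 1_{\mathcal E}$ to $I'(1/M)$. On $\mathcal G\cap\mathcal E$, nothing is decoded in $(0,1/M]$, so $\theta'(1/M)=\theta'(0)+1/M$. In all cases, the added paths contribute at most $KM\eta$ to the intensity, and the original paths contribute at most $\mu_\Sigma$. By (5),

$$\big|p'_s\,p'_\Delta(n+1/M)-cM\eta^K\Pr(\theta'(0)=n)\big|\le\mu_\Sigma+K(K+\mu_\Sigma).$$

The events $\{\theta'(0)=n\}$ and $\{\theta(0)=n\}$ can differ only if an added packet of one of the last $n$ blocks is received. This has probability at most $Kn\eta$.

Choose $\eta$ with $Kn\eta\le2^{-b-2}$, and then $M$ with $cM\eta^K\ge2^{b+2}(K+1)(K+\mu_\Sigma)$. Both have polynomial length. One query to $p'_\Delta$ now gives $\Pr(\theta(0)=n)$ to $b$ bits. Since $Z_\ell=1-\sum_{n=1}^\ell\Pr(\theta(0)=n)$, this proves (c). ∎

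### D. Bursts of Lost Blocks

Let $K=2$, and redefine $U_i$ as the indicator that the packet of block $-i$ is eventually dropped. Then (6) is the probability that $\ell$ consecutive blocks are lost. The moments are those of Sec. V-A for indices above $L$, and the proof of Lemma 1 is unchanged.

Every constant vector is attainable. So is every symmetric Toeplitz matrix $J_{ik}=J(|i-k|)$ with zero diagonal: we use the coefficient of $\mu^{-L-1}$, which vanishes in $C_{ii}$. For $K=2$,

$$G(\mathbf f,\mathbf J)=\sum_{\text{matchings }\mathcal M\text{ on }\{1,\dots,\ell\}}\ \prod_{ik\in\mathcal M}J_{ik}\prod_{i\text{ unmatched}}(1+f_i).$$

Take $\ell=18H$. Place $u\in V_0$ at $4H-\psi(u)$, and $v\in V_1$ at $5H+\psi(v)$. Let $A$ consist of these positions and their reflections under $i\mapsto\ell+1-i$.

For each edge $uv$, give $J^{\mathrm c}$ its weight at the distances $d=H+\psi(u)+\psi(v)$ and $\ell-d$, and set $J^{\mathrm c}$ to zero elsewhere. Then $\mathbf J^{\mathrm c}$ is circulant, so its row sums are constant. Distances between the two halves of $A$ lie in $(6H,12H)$, where $J^{\mathrm c}$ vanishes. Thus $\mathbf J^{\mathrm c}$ induces two disjoint copies of $\Gamma$ on $A$.

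Next, let $J^{\mathrm a}(d)=\tfrac12(\mathbb 1_A(d+1)-\mathbb 1_A(d))$ for $1\le d<\ell$. By the symmetry of $A$, consecutive row sums of $\mathbf J^{\mathrm a}$ differ by

$$J^{\mathrm a}(i)-J^{\mathrm a}(\ell-i)=\mathbb 1_A(i+1)-\mathbb 1_A(i).$$

Hence, for $\mathbf J=\xi^2\mathbf J^{\mathrm a}+\xi^3\mathbf J^{\mathrm c}$, a suitable constant vector $\mathbf h$ gives $\mathbf h-\mathbf J\mathbf 1=\xi^2\mathbb 1_{A^c}$.

An unmatched index contributes degree 2 in $\xi$ if it is outside $A$, and degree 0 if it is in $A$. A matched index contributes at most $3/2$. The degree $2|A^c|+\tfrac32|A|$ is therefore reached only by perfect matchings of $A$ that use $\mathbf J^{\mathrm c}$. Its coefficient is $(\operatorname{per}\mathbf W)^2$. Since $\mathbf W$ is nonnegative, interpolation in $\xi$ recovers the permanent. This proves (d) and completes the proof of Theorem 1. ∎

### E. Consequences

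Proposition 1 and Theorem 1 together classify every pair $(K,L)$.

**Corollary 1.** *For fixed $K$ and $L$, the PAoI density can be computed in polynomial time if $K=1$ or $L=1$. Otherwise it is #P-hard and can be computed in time $K^\ell\,\mathrm{poly}$, but under #ETH not in time $2^{\ell^{1-\gamma}}\mathrm{poly}$ for any $\gamma>0$.*

The hard instances above have $N\gg K$, but a low code rate is not needed.

**Corollary 2.** *Fix a finite $L\ge2$, and let $K$ be part of the input. Computing $p_\Delta(x)$ is hard even on instances with $N<2K$.*

*Proof.* Take an instance of Theorem 1(a) with $K=2$ and $N_0$ paths. Add $N_0$ erasure-free paths of rate $M\ge2$, and raise $K$ to $N_0+2$, so that $N<2K$.

A finite queue is never longer than the infinite queue with the same service epochs. Each added packet of blocks $-1,\dots,-\ell$ is thus unserved at time 0 with probability at most $\sigma\le e^{-M/2}$. It follows that $Z_\ell$ changes by at most $N_0\ell e^{-M/2}$, and a polynomial value of $M$ suffices. Sec. VI-B then applies, because $\mu_\Sigma$ is polynomial and $p_s$ and $Z_{L-1}$ still take polynomial time. ∎

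## VII. Conclusion

We have classified the cost of exact timing analysis in the $D/M/(K,N)/L$ queue with heterogeneous paths and erasures. The exponential cost of the latency formula in [1] can be removed entirely. For the PAoI with finite queues, the exponential dependence on either the number of paths or the age can be removed. However, no polynomial algorithm exists once $K\ge2$ and $L\ge2$, unless all #P problems have one. The short buffers that improve the PAoI in the experiments of [1] thus also make its exact evaluation intractable as the system grows.

Three questions remain open. Our lower bounds concern the number of correct bits, so they leave room for a relative approximation of small tail probabilities in time polynomial in the inverse error. The reduction varies the erasure probabilities, so it does not cover erasure-free paths. Finally, as a function of the number of paths, a gap remains between the $2^{N^{1/3-\gamma}}$ lower bound and the $(L+1)^N$ algorithm.
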